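# Quadratic variation and continuity force calibration on most equispaced grids: the Ornstein–Uhlenbeck prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks whether an Ornstein–Uhlenbeck model, fitted by maximum likelihood to $N+1$ equispaced evaluations of a deterministic function, reports the correct size of its own error. We prove that it does for every continuous function whose quadratic variation along these grids exists and is finite and non-zero: the ratio of the integrated squared error to the integrated posterior variance tends to one along a set of $N$ of density one. No Hölder condition or randomness is assumed. The proportion of exceptional $N$ can decay arbitrarily slowly, and jumps add an explicit almost periodic term to the ratio. The proof is arithmetic. It also shows that, for a continuous function, existence of a finite quadratic variation along all equispaced grids implies existence and equality of the Russo–Vallois quadratic variation.

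***Index Terms*—** Gaussian process regression, Ornstein–Uhlenbeck process, uncertainty quantification, quadratic variation, large sieve

## 1. INTRODUCTION

When a Gaussian process is used to approximate a deterministic function, its posterior variance serves as an estimate of the squared error. If the function is drawn from a suitable Matérn process, this estimate is asymptotically correct even when parameters are estimated or partly misspecified [9, 14]. Much less is known for a single fixed function. The results of [8] bound the rate at which the model can become overconfident. For the Brownian motion prior, [10] analyses scale estimates for deterministic functions and obtains calibration up to constants, in expectation over fractional Brownian motions. Related results for a periodic model appear in [11]. None of these works gives calibration with the exact constant for a class of fixed functions.

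Karvonen, Tronarp, and Särkkä [7] showed that the maximum likelihood estimate of the squared diffusion coefficient of an Ornstein–Uhlenbeck prior converges to the quadratic variation of the function. They observed that this makes a jump look like Brownian roughness, and they left the consequences for uncertainty quantification open. Their quadratic variation is a limit along *all* equispaced grids, rather than along a nested sequence. We ask what this hypothesis says about the function between the grid points: *does convergence of the estimate to a positive limit force the posterior variance to be correct?*

For continuous functions the answer is yes, in the integrated sense and outside a set of sample sizes of density zero. Propositions 3.5 to 3.8 give this result, the correction caused by jumps, bounds for all large sample sizes, and a proof that "density zero" cannot be improved.

Proposition 3.5 may be of separate interest in pathwise calculus. Föllmer's quadratic variation [4] depends on the partitions [3], and invariance has been obtained under additional roughness conditions [1, 2]. The closest result is due to Cont [1, proof of Lemma 3.2], who derives the regularised quadratic variation of Russo and Vallois [13] from uniform convergence over all real mesh sizes and all shifts of the grid, by integrating over the shift. We assume convergence only for the unshifted grids $\{n/N\}$. These involve only rational points, and the main work is to pass from them to Lebesgue measure without a quantitative modulus of continuity.

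## 2. SETTING

A function $f\colon[0,1]\to\mathbb R$ is observed without noise at $t_n=nh$, where $h=1/N$ and $0\le n\le N$. Write $f_n=f(t_n)$, let $I_Nf$ be the piecewise linear interpolant of the data, and let $\|\cdot\|$ be the norm of $L^2([0,1])$.

### 2.1. On quadratic variation

Define the seminorm $V_N$ and the *quadratic variation* by
$$V_N^2(f)=\sum_{n=1}^N(f_n-f_{n-1})^2,\qquad V^2(f)=\lim_{N\to\infty}V_N^2(f).$$
We call $f$ *admissible* if

- $V^2(f)$ exists and lies in $(0,\infty)$, and
- $f$ has one-sided limits everywhere and equals at least one of them at each point.

An admissible function is Riemann integrable, is continuous at $0$ and $1$, and has $\|f\|>0$. Its discontinuities $x_i$ form a countable set, and its jumps are $J_i=f(x_i+)-f(x_i-)$.

A sequence converges *in density* if it converges along a set of integers of natural density one. This is the case for $a_N\to a$ whenever $M^{-1}\sum_{N\le M}|a_N-a|\to0$.

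### 2.2. The fitted Ornstein–Uhlenbeck model

The model of [7] is
$$\mathrm dX(t)=-\lambda X(t)\,\mathrm dt+\tau\,\mathrm dW(t),\qquad X(0)=f(0),$$
where $\tau^2=2\lambda\sigma^2$ in the notation used there. We allow any real $\lambda$ and interpret formulae at $\lambda=0$ by continuity. The maximum likelihood estimates are
$$\lambda_{\rm ML}=-\frac1h\log\frac{\sum_{n=1}^N f_nf_{n-1}}{\sum_{n=1}^N f_{n-1}^2},\qquad
\tau^2_{\rm ML}=\frac{2\lambda_{\rm ML}h}{1-\mathrm e^{-2\lambda_{\rm ML}h}}\sum_{n=1}^N(f_n-\mathrm e^{-\lambda_{\rm ML}h}f_{n-1})^2 .$$
If $f$ is Riemann integrable, $V^2(f)<\infty$, and $\|f\|>0$, then $\lambda_{\rm ML}$ has a finite limit and $\tau_{\rm ML}^2\to V^2(f)$ [7, Propositions 3.3 and 3.4].

At $t=t_n+uh$, where $0\le u\le1$, the posterior mean and variance are
$$m_N(t)=\frac{f_n\sinh(\lambda h(1-u))+f_{n+1}\sinh(\lambda hu)}{\sinh(\lambda h)},\qquad
v_N(t)=\tau^2\,\frac{\sinh(\lambda hu)\sinh(\lambda h(1-u))}{\lambda\sinh(\lambda h)}.$$
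We always insert the estimates. For admissible $f$ this gives, uniformly in $t$,
$$m_N(t)=I_Nf(t)+\mathcal O(h^2),\qquad v_N(t)=\big(V^2(f)+o(1)\big)\,h\,u(1-u). \tag{1}$$
Our object of study is the *calibration ratio*
$$R_N=\frac{\int_0^1(f(t)-m_N(t))^2\,\mathrm dt}{\int_0^1v_N(t)\,\mathrm dt}.$$
The finitely many $N$ for which it may be undefined are ignored. Lemma 3.1 will show that $N\|f-I_Nf\|^2$ is bounded, so (1) yields
$$R_N=\frac{6N\|f-I_Nf\|^2}{V^2(f)}+o(1). \tag{2}$$

Subtracting $t[f(1)-f(0)]$ from $f$ leaves $f-I_Nf$ unchanged and reduces $V_N^2(f)$ by $[f(1)-f(0)]^2/N$. We call the $1$-periodic extension of the resulting function the *periodisation* of $f$.

## 3. ASYMPTOTICS OF THE CALIBRATION RATIO

We first compare sums over grids with integrals, on average over $N$. We then derive the main results and interpret them.

### 3.1. Averaging over the grids

In this subsection $g$ is $1$-periodic and Riemann integrable, and
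$$V_N(g)\le1\quad\text{for every }N\ge N_0 .$$
Set
$$\omega(s)=\sup_{|t-t'|\le s}|g(t)-g(t')|,\qquad \gamma(s)=\|g(\cdot+s)-g\|^2 .$$
Fix a smooth probability density $\psi$ supported in $(0,1)$ and, for $0<\rho\le 1/(2N_0)$, put
$$g_\rho(t)=\int_0^1 g(t+\rho s)\psi(s)\,\mathrm ds .$$
Constants implied by $\lesssim$ depend only on $\psi$. In particular, they do not depend on $g$ or $N_0$.

**Lemma 3.1.** *The following bounds hold.*

(a) *$\|g-I_Ng\|^2\le 2/N$ for $N\ge N_0$, and $\gamma(\rho)\lesssim\rho$.*

(b) *$\|g-g_\rho\|\lesssim\rho^{1/2}$, $\|g_\rho'\|_\infty\lesssim\omega(\rho)/\rho$, and $\|g_\rho^{(j)}\|\lesssim\rho^{1/2-j}$ for $j=1,2$.*

(c) *$\sum_{n=0}^{N-1}(g-g_\rho)(n/N)^2\lesssim1$ for $1\le N\le1/\rho$.*

*Proof.* If $a$ and $b$ are the increments of $g$ over the two halves of a cell, then $I_{2N}g-I_Ng$ is a tent of height $(a-b)/2$ on that cell. Since $(a-b)^2=2(a^2+b^2)-(a+b)^2$,
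$$\|I_{2N}g-I_Ng\|^2=\frac{2V_{2N}^2(g)-V_N^2(g)}{12N}. \tag{3}$$
The functions $I_{2^jN}g$ converge boundedly to $g$ at its continuity points, and hence in $L^2$. Telescoping gives $\|g-I_Ng\|\le(2+\sqrt2)(6N)^{-1/2}\le(2/N)^{1/2}$. Moreover, $\|(I_Ng)'\|=\sqrt N\,V_N(g)$, so
$$\gamma(s)^{1/2}\le2\|g-I_Ng\|+s\sqrt N\,V_N(g). \tag{4}$$
Taking $s=\rho$ and $N=\lceil1/\rho\rceil$ completes (a).

Part (b) follows from (a), Minkowski's inequality, and
$$g_\rho^{(j)}(t)=(-\rho)^{-j}\int_0^1[g(t+\rho s)-g(t)]\psi^{(j)}(s)\,\mathrm ds,\qquad j=1,2 .$$

For (c), choose a multiple $L$ of $N$ with $1/(2\rho)\le L\le1/\rho$. If $x=n/L$ and $0\le s\le\rho$, then
$$|g(x+s)-g(x)|\le|(g-I_Lg)(x+s)|+|g(x+1/L)-g(x)|.$$
By Jensen's inequality, the sum of $(g-g_\rho)^2$ over the finer grid $\{n/L\}$ is $\lesssim\rho^{-1}\|g-I_Lg\|^2+V_L^2(g)\lesssim1$. □

Let $\mathcal F_P$ be the set of fractions in $[0,1)$ with denominator at most $P$. Applying (c) to each denominator separately bounds the sum of $(g-g_\rho)^2$ over $\mathcal F_P$ only by a multiple of $P$, however small $\rho$ is. The next lemma improves on this because many grids fit inside one finer grid, on which the same bound holds.

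**Lemma 3.2.** *For every integer $P\ge2$,*
$$\sum_{x\in\mathcal F_P}(g-g_\rho)(x)^2\lesssim P^2\rho+P^{3/4}.$$

*Proof.* Let $K=\lceil P^{1/4}\rceil$, $p=\lceil K\log_2P\rceil$, and $\rho_j=2^{-j}\rho$. Divide $\{1,\dots,P\}$ into $\lceil P/K\rceil$ groups of at most $K$ integers. The fractions whose denominators belong to one group all lie on the grid $\{n/N\}$, where $N\le P^K\le1/\rho_p$ is the product of the group. Lemma 3.1(c) therefore gives
$$\sum_{x\in\mathcal F_P}(g-g_{\rho_p})(x)^2\lesssim\lceil P/K\rceil\lesssim P^{3/4}.$$

For the scales between $\rho_p$ and $\rho$ we use Gallagher's proof of the large sieve [5]. Arcs $A_x$ of length $P^{-2}$ centred at the points $x\in\mathcal F_P$ do not overlap. A smooth periodic function $\phi$ satisfies $\phi(x)^2\le P^2\int_{A_x}\phi^2+2\int_{A_x}|\phi\phi'|$, and hence
$$\sum_{x\in\mathcal F_P}\phi(x)^2\le P^2\|\phi\|^2+2\|\phi\|\|\phi'\| .$$
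For $\phi=g_{\rho_{j+1}}-g_{\rho_j}$ the right side is $\lesssim P^2\rho_j+1$ by Lemma 3.1(b). The triangle inequality now yields
$$\|g-g_\rho\|_{\ell^2(\mathcal F_P)}\lesssim P^{3/8}+\sum_{j=0}^{p-1}\big(P\rho_j^{1/2}+1\big)\lesssim P^{3/8}+P\rho^{1/2}+p .$$
Since $p\lesssim P^{3/8}$, the claim follows. □

To describe the error at relative position $u$ in the cells, define
$$E_N(u)=\sum_{n=0}^{N-1}(g-I_Ng)\Big(\frac{n+u}N\Big)^2,\qquad\text{so that}\quad\int_0^1E_N(u)\,\mathrm du=N\|g-I_Ng\|^2 .$$
We compare it with
$$G_N(u)=N\Big[(1-u)\gamma\Big(\frac uN\Big)+u\gamma\Big(\frac{1-u}N\Big)-u(1-u)\gamma\Big(\frac1N\Big)\Big].$$

**Lemma 3.3.** *For every integer $Q\ge2N_0$,*
$$\frac1Q\sum_{Q<N\le2Q}\Big[\big|V_N^2(g)-N\gamma(1/N)\big|+\int_0^1|E_N(u)-G_N(u)|\,\mathrm du\Big]\lesssim\omega(1/Q)^{1/8}. \tag{5}$$

*Proof.* Write $\omega=\omega(1/Q)$, and let $\langle\cdot\rangle$ denote the average over $Q<N\le2Q$. Each summand is $\lesssim1$ by Lemma 3.1(a), and $g$ is constant if $\omega=0$. We may thus assume that $0<\omega\le1$. Put $\delta=\omega^{1/4}$, $\rho=\delta/Q$, and $r=g-g_\rho$.

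*Step 1: replacing $g$ by $g_\rho$.* A reduced fraction with denominator $q$ lies on at most $2Q/q$ of the grids with $N\le2Q$. Group the denominators into ranges $P/2\le q\le P$, where $P\le4Q$ runs over $2,4,8,\dots$. Lemma 3.2 and the bound $|r|\le\omega$ give
$$\Big\langle\sum_{n=0}^{N-1}r(n/N)^2\Big\rangle\lesssim\sum_P\frac{\min\{P^2\rho+P^{3/4},\,P^2\omega^2\}}P\lesssim Q\rho+\sum_P\min\{P^{-1/4},P\omega^2\}.$$
Splitting the last sum at $P=\omega^{-8/5}$ shows that it is $\lesssim\omega^{2/5}\le\delta$. Also $N\|r\|^2\lesssim\delta$. Hence
$$\varepsilon_N^2\coloneqq\sum_{n=0}^{N-1}r(n/N)^2+N\|r\|^2\quad\text{satisfies}\quad\langle\varepsilon_N^2\rangle\lesssim\delta .$$

Each of $V_N^2(g)$, $E_N(u)$, and $N\gamma(s)$ with $s\le1/N$ has the form $S(g)^2$ for a seminorm $S$. These satisfy $S(g)\lesssim1$ and $S(r)\lesssim\varepsilon_N$, where for $E_N(u)$ the two bounds hold in $L^2(\mathrm du)$. Because
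$$|S(g)^2-S(g_\rho)^2|\le S(r)\big(2S(g)+S(r)\big),$$
replacing $g$ by $g_\rho$ changes the left side of (5) by $\lesssim\langle\varepsilon_N+\varepsilon_N^2\rangle\lesssim\delta^{1/2}$.

*Step 2: a fixed lag.* For $0\le s\le1/Q$ let $d_s=g_\rho(\cdot+s)-g_\rho$, $\phi_s=d_s^2$, and
$$D_N(s)=\sup_x\Big|\sum_{n=0}^{N-1}\phi_s(x+n/N)-N\int_0^1\phi_s\Big|\le N\sum_{k\ne0}|\widehat\phi_s(kN)| .$$
We have $|d_s|\le\omega$ and $\phi_s''=2d_sd_s''+2(d_s')^2$, so Lemma 3.1(b) gives $\|\phi_s''\|\lesssim\omega\rho^{-3/2}$. For each $k$, apply the Cauchy–Schwarz inequality in $N$ and Parseval's identity. This yields
$$\langle D_N(s)\rangle\lesssim\sum_{k\ne0}\Big(\sum_{N>Q}(kN)^{-4}\Big)^{1/2}\|\phi_s''\|\lesssim\omega\delta^{-3/2}. \tag{6}$$

*Step 3: all lags.* Let $s'$ be the largest multiple of $\delta\rho$ not exceeding $s$. The intervals $x+n/N+[s',s]$ cover almost every point of the circle at most twice. Therefore
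$$\sum_{n=0}^{N-1}(d_s-d_{s'})(x+n/N)^2\le2\delta\rho\|g_\rho'\|^2\lesssim\delta ,$$
and integration in $x$ gives $N\|d_s-d_{s'}\|^2\lesssim\delta$. Since $N\|d_{s'}\|^2\le N\gamma(s')\lesssim1$, the seminorm inequality of Step 1 implies
$$D_N(s)\lesssim D_N(s')+\delta^{1/2}\big(1+D_N(s')\big)^{1/2}\lesssim D_N(s')+\delta^{1/2}.$$
There are at most $2\delta^{-2}$ possible values of $s'$. By (6),
$$\big\langle\sup_sD_N(s)\big\rangle\lesssim\omega\delta^{-7/2}+\delta^{1/2}=2\delta^{1/2}.$$

*Step 4: the interpolation error.* Cut a cell at relative position $u$, and let $a$ and $b$ be the increments over the two pieces. The interpolation error at the cut is $(1-u)a-ub$, and
$$[(1-u)a-ub]^2=(1-u)a^2+ub^2-u(1-u)(a+b)^2 .$$
Summing over the cells shows that, for $g_\rho$, the summand in (5) is $\lesssim\sup_sD_N(s)$. Steps 1 and 3 thus bound the left side of (5) by a multiple of $\delta^{1/2}=\omega^{1/8}$. □

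**Lemma 3.4.** *Suppose that $V^2(g)$ exists and $\eta\coloneqq\omega(0+)\le1$. Then*
$$\limsup_{s\downarrow0}\big|\gamma(s)/s-V^2(g)\big|\lesssim\eta^{1/24}$$
*and*
$$\limsup_{M\to\infty}\frac1M\sum_{N\le M}\int_0^1\big|E_N(u)-V^2(g)u(1-u)\big|\,\mathrm du\lesssim\eta^{1/24}.$$

*Proof.* Put $\Gamma(s)=\gamma(s)/s$ and fix $\theta\in(0,1]$. Let $s$ be small and $Q=\lceil1/s\rceil$. The range $Q<N\le(1+\theta)Q$ contains at least $\theta Q/2$ integers. By Lemma 3.3, one of them satisfies
$$|V_N^2(g)-\Gamma(1/N)|\lesssim\omega(1/Q)^{1/8}/\theta .$$
For this $N$ we have $0<s-1/N\lesssim\theta s$, and so
$$|\gamma(s)^{1/2}-\gamma(1/N)^{1/2}|\le\gamma(s-1/N)^{1/2}\lesssim(\theta s)^{1/2}.$$
It follows that $|\Gamma(s)-\Gamma(1/N)|\lesssim\theta^{1/2}$. The first upper limit is therefore $\lesssim\theta^{1/2}+\eta^{1/8}/\theta$. Take $\theta=\eta^{1/12}$, or let $\theta\to0$ if $\eta=0$.

The second claim follows from the first, the identity
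$$G_N(u)=u(1-u)\big[\Gamma(u/N)+\Gamma((1-u)/N)-\Gamma(1/N)\big],$$
and Lemma 3.3 applied to dyadic blocks of $N$. □

### 3.2. Asymptotic analysis

**Proposition 3.5.** *Suppose that $f$ is continuous and that $V^2(f)$ exists and is finite. Then*
$$\lim_{s\downarrow0}\frac1s\int_0^{1-s}[f(t+s)-f(t)]^2\,\mathrm dt=V^2(f). \tag{7}$$
*If, in addition, the measures with masses $(f_n-f_{n-1})^2$ at $t_{n-1}$ converge weakly to $\mu$, then so do the measures $s^{-1}[f(t+s)-f(t)]^2\mathbf 1_{[0,1-s]}(t)\,\mathrm dt$.*

*Proof.* Rescale so that $V^2(f)<1$ and apply Lemma 3.4, with $\eta=0$, to the periodisation of $f$. The interval $[1-s,1]$ contributes at most $\omega(s)^2$ to $\gamma(s)/s$. Restoring the linear term changes the square root of the expression in (7) by $\mathcal O(\sqrt s)$. This proves (7).

For $\chi\in C^1([0,1])$, the increment of $\chi f$ over $[t,t+s]$ is $\chi(t)[f(t+s)-f(t)]+\mathcal O(s)$. Hence $V^2(\chi f)=\int\chi^2\,\mathrm d\mu$, and (7) for $\chi f$ gives convergence against the test function $\chi^2$. Such functions span a dense subspace of $C([0,1])$, and the total masses are bounded. □

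The next proposition is the main result. Let $B_2(u)=u^2-u+\frac16$, and let $\{x\}$ be the fractional part of $x$.

**Proposition 3.6.** *Suppose that $f$ is admissible. Then $\sum_iJ_i^2\le V^2(f)$ and*
$$\lim_{M\to\infty}\frac1M\sum_{N\le M}\Big|R_N-1-\frac6{V^2(f)}\sum_iJ_i^2B_2(\{Nx_i\})\Big|=0. \tag{8}$$
*In particular, $R_N\to1$ in density if and only if $f$ is continuous.*

*Proof.* The statement is invariant under rescaling of $f$, so assume that $V^2(f)=1/2$. Fix $\eta\in(0,1]$. Only finitely many jumps exceed $\eta$ in absolute value. Write
$$f=y+z,\qquad z=\sum_{|J_i|>\eta}J_iH_i,$$
where $H_i$ is the indicator of $[x_i,1]$ if $f$ is right-continuous at $x_i$, and of $(x_i,1]$ otherwise. Then $y$ is continuous at these points.

For large $N$ the jumps of $z$ occupy separate cells. Both the increments of $z$ and $z-I_Nz$ vanish outside these cells, and the oscillation of $y$ on them tends to zero. The cross terms therefore vanish in the limit:
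$$V_N^2(f)=V_N^2(y)+\sum_{|J_i|>\eta}J_i^2+o(1),$$
$$N\|f-I_Nf\|^2=N\|y-I_Ny\|^2+N\|z-I_Nz\|^2+o(1).$$
The first equation shows that $V^2(y)=V^2(f)-\sum_{|J_i|>\eta}J_i^2$ exists. As $\eta$ is arbitrary, it also shows that $\sum_iJ_i^2\le V^2(f)$.

A unit jump at relative position $u$ in its cell contributes
$$\int_0^uw^2\,\mathrm dw+\int_u^1(1-w)^2\,\mathrm dw=\tfrac16+B_2(u)$$
to $N\|z-I_Nz\|^2$. Jumps at grid points cause no ambiguity, since $B_2(0)=B_2(1)$. Consequently,
$$6N\|f-I_Nf\|^2-V^2(f)-6\sum_{|J_i|>\eta}J_i^2B_2(\{Nx_i\})=6N\|y-I_Ny\|^2-V^2(y)+o(1).$$
The periodisation of $y$ has quadratic variation at most $1/2$ and, by compactness, $\omega(0+)\le\eta$. By Lemma 3.4, the averages over $N\le M$ of the absolute value of the right side have upper limit $\lesssim\eta^{1/24}$. Using (2) and $|6B_2|\le1$, we see that the upper limit in (8) is $\lesssim\eta^{1/24}+\sum_{|J_i|\le\eta}J_i^2$. Letting $\eta\to0$ proves (8).

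If $f$ is continuous, (8) gives $R_N\to1$ in density. Otherwise, choose $k$ and $\varepsilon>0$ such that
$$(1-6\varepsilon)\sum_{i\le k}J_i^2-\sum_{i>k}J_i^2>0.$$
By the pigeonhole principle, the integers $N$ for which $Nx_1,\dots,Nx_k$ are all within $\varepsilon$ of integers have positive lower density. For these $N$ the displayed number is a lower bound for $6\sum_iJ_i^2B_2(\{Nx_i\})$. Thus (8) rules out $R_N\to1$ in density. □

For continuous functions, the exceptional sample sizes cost at most a universal factor.

**Proposition 3.7.** *Suppose that $f$ is admissible and continuous. Then*
$$\tfrac3{32}\le\liminf_{N\to\infty}R_N\le\limsup_{N\to\infty}R_N\le3+2\sqrt2 .$$

*Proof.* Work with the periodisation of $f$. The right side of (3) is $(V^2(f)+o(1))/(12N)$, so telescoping and (2) give the upper bound $6(2+\sqrt2)^2/12=3+2\sqrt2$.

For the lower bound, take $s=1/(4N)$ in (4) and multiply by $\sqrt N$. Since $\gamma(s)/s\to V^2(f)$, we obtain
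$$\tfrac12V(f)\le2\sqrt N\|f-I_Nf\|+\tfrac14V(f)+o(1).$$
By (2), $\liminf R_N\ge6/64$. □

No general bound on the number of exceptional sample sizes improves on $o(M)$.

**Proposition 3.8.** *For any sequence $\eta_M\to0$ there is a continuous $f$ with $V^2(f)=1$ such that*
$$\#\{N\le M:R_N\ge3/2\}\ge\eta_MM$$
*for infinitely many $M$.*

*Proof.* We time-change a Brownian motion $W$ repeatedly. For each integer $q\ge2$ choose a multiple $M_q$ of $q$ with $\eta_{M_q}\le1/q$, and put $w_q=q/(100M_q)$. With $c(x)=\min\{1,\max\{0,x\}\}$, define
$$\kappa_q(t)=\frac1q\sum_{a=0}^{q-1}c\Big(\frac{qt-a}{w_q}\Big).$$
This map traverses $[a/q,(a+1)/q]$ during the initial fraction $w_q$ of that interval and then rests.

Let $F$ be a non-decreasing $\Lambda$-Lipschitz map of $[0,1]$ onto itself, and let $Y=W\circ F$. We claim that
$$\sup_N|V_N(Y\circ\kappa_q)-V_N(Y)|\to0\quad\text{in probability as }q\to\infty. \tag{9}$$
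For a partition $\Pi$ of mesh at most $d$, the sum $V_\Pi^2(Y)$ of squared increments is a convex combination of independent $\chi_1^2$ variables with weights at most $\Lambda d$. The Chernoff bound gives
$$\mathbb P\big(|V_\Pi^2(Y)-1|>\varepsilon\big)\le2\exp\big(-\varepsilon^2/(8\Lambda d)\big),\qquad0<\varepsilon\le1. \tag{10}$$
In particular, $V_N(Y)\to1$ almost surely. Note that $V_N(Y\circ\kappa_q)=V_\Pi(Y)$ for $\Pi=\{\kappa_q(n/N)\}_{n=0}^N$. Fix a large $N_1$ and consider three ranges of $N$.

For $N<N_1$, the difference in (9) tends to zero because $\kappa_q$ tends uniformly to the identity.

For $N_1\le N<2q$, the mesh of $\Pi$ is at most $3/N$. Summing (10) shows that all these $V_\Pi^2(Y)$ are within $\varepsilon$ of one, except on an event whose probability tends to zero as $N_1\to\infty$, uniformly in $q$.

For $N\ge2q$, every resting interval contains a grid point. With $r=N\bmod q$ and $b=Nw_q/q$, the partition $\Pi$ consists of the points
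$$\frac1q\Big[a+c\Big(\frac{k-\{ar/q\}}b\Big)\Big],\qquad 0\le a<q,\quad k\in\mathbb Z .$$
This set is the same for all $b\le1/q$, so we may take $b\ge1/q$. Let $\ell=\lceil b\rceil$ and $L=q\ell$. The indices $0\le k\le\ell+1$ suffice. They give an ordered list of at most $3L$ points with mesh at most $2/L$, and each point is a $1$-Lipschitz function of $b$.

For each $\ell$, round $b$ to a net of spacing $L^{-3}$. Since $Y$ is Hölder continuous with exponent $1/3$ and an almost surely finite constant $H$, this changes $V_\Pi(Y)$ by at most $2HL^{-1}\sqrt{3L}\le4Hq^{-1/2}$. The sum of (10) over all $r$, $\ell$, and net points is at most
$$\sum_{L\ge q}2L(L^3+1)\exp\big(-\varepsilon^2L/(16\Lambda)\big),$$
which tends to zero as $q\to\infty$. This proves (9).

Now let $F_0(t)=t$ and $F_j=F_{j-1}\circ\kappa_{q_j}$. Using (9), choose the $q_j$ successively so that $100M_{q_j}$ divides $q_{j+1}$, $\|F_j-F_{j-1}\|_\infty\le2^{-j}$, and
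$$\mathbb P\Big(\sup_N|V_N(W\circ F_j)-V_N(W\circ F_{j-1})|>2^{-j}\Big)\le2^{-j}.$$
The $F_j$ converge uniformly to a continuous $F_\infty$. Put $f=W\circ F_\infty$. By the Borel–Cantelli lemma, almost surely $V_N(W\circ F_j)\to V_N(f)$ uniformly in $N$, and hence $V^2(f)=1$. Fix such a path.

The later time changes fix the endpoints of the resting intervals of $\kappa_{q_j}$, so $f$ is constant on these intervals. If $q_j$ divides $N$ and $N\le M_{q_j}$, it follows that $f$ is constant on the last $99\%$ of every cell. Therefore
$$6N\|f-I_Nf\|^2\ge6V_N^2(f)\int_{0.01}^1(1-u)^2\,\mathrm du\ge1.9\,V_N^2(f).$$
There are $M_{q_j}/q_j\ge\eta_{M_{q_j}}M_{q_j}$ such $N$. By (2), all of them have $R_N\ge3/2$ once $j$ is large. □

### 3.3. Interpretation of the results

**Jumps.** The limit of $\tau_{\rm ML}^2$ does not distinguish a jump from continuous roughness, but the error does. The long-run average of $B_2(\{Nx\})$ is zero for irrational $x$ and $1/(6q^2)$ if $x$ has reduced denominator $q$. For admissible $f$, (8) thus gives
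$$\lim_{M\to\infty}\frac1M\sum_{N\le M}R_N=1+\frac1{V^2(f)}\sum_{x_i\in\mathbb Q}\frac{J_i^2}{q_i^2},$$
where $q_i$ is the denominator of $x_i$. Jumps at irrational points make the ratio oscillate around one, while jumps at rational points cause overconfidence on average.

**Credible intervals.** Let $f$ be admissible and continuous. By Lemma 3.4, $E_N(u)\to V^2(f)u(1-u)$ in $L^1(\mathrm du)$ along a set of density one. Along this set, (1) shows that the integral of $(f-m_N)^2/v_N$ over $\{t:\varepsilon\le\{Nt\}\le1-\varepsilon\}$ tends to $1-2\varepsilon$. Chebyshev's inequality then shows that, for these $N$, the band $m_N\pm c\sqrt{v_N}$ contains $f$ on a set of measure at least $1-c^{-2}-o(1)$.

**Additivity.** Suppose that a continuous function has finite quadratic variations on $[0,1]$, $[0,x]$, and $[x,1]$, each computed along the equispaced grids of that interval. By (7), the first is the sum of the other two. This holds even for irrational $x$, when the grids of the subintervals share no interior point with those of $[0,1]$.

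## 4. EXAMPLES

We consider (a) a continuous admissible function that is very unlike a sample path, (b) a function with jumps, and (c) a function which shows that boundedness of $V_N$ matters.

### 4.1. Oscillating function

Let $f(t)=\sqrt t\sin(1/t)$, with $f(0)=0$. This function is analytic on $(0,1]$, and we show that $V^2(f)=\pi/4$.

The bounds $|f(t)|\le\sqrt t$ and $|f'(t)|\le2t^{-3/2}$ show that the indices outside $\varepsilon\sqrt N\le n\le\sqrt N/\varepsilon$ contribute $\mathcal O(\varepsilon^2)$ to $V_N^2(f)$. Inside this range,
$$(f_n-f_{n-1})^2=\frac{2n}N\sin^2\Big(\frac N{2n^2}\Big)\big(1+\cos\theta(n)\big)+\mathcal O_\varepsilon(N^{-1}),\qquad\theta(n)=\frac Nn+\frac N{n-1}.$$
If $\theta''\asymp\Lambda$ on an interval of length $L$, van der Corput's test bounds the sum of $\mathrm e^{\mathrm i\theta(n)}$ over that interval by $\mathcal O(L\Lambda^{1/2}+\Lambda^{-1/2})$ [6, Theorem 2.2]. Here $\Lambda=N^{-1/2}$, so partial summation shows that the cosine terms contribute $\mathcal O_\varepsilon(N^{-1/4})$. The remaining terms form a Riemann sum. Letting $N\to\infty$ and then $\varepsilon\to0$ gives
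$$V^2(f)=\int_0^\infty2x\sin^2\Big(\frac1{2x^2}\Big)\,\mathrm dx=\frac\pi4 .$$

Hence $R_N\to1$ in density. All the quadratic variation sits at the origin, so this function is not $2$-rough in the sense of [1]. The example also shows that the calibration is global: away from the origin the error is much smaller than the posterior standard deviation.

### 4.2. Discontinuous function

The function in [7, Section 4.2] is piecewise Lipschitz, with jumps of equal magnitude at $1/3$ and $2/3$. In the proof of Proposition 3.6 the remainder $y$ is then Lipschitz, so there is no exceptional set. Since $B_2(0)=\frac16$ and $B_2(\frac13)=B_2(\frac23)=-\frac1{18}$,
$$R_N=\begin{cases}2+o(1)&\text{if $3$ divides }N,\\ \tfrac23+o(1)&\text{otherwise.}\end{cases}$$
Both parameter estimates converge, yet the ratio stays away from one. Its long-run average is $10/9$.

### 4.3. Rough function

Proposition 3.5 might suggest that $V_N^2(f)\sim N\gamma(1/N)$ whenever $f$ is continuous and $V_N^2(f)$ behaves regularly. This is false. For each $\alpha\in(0,1)$ we construct a continuous periodic $f$ with
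$$V_N^2(f)\sim N^\alpha\qquad\text{and}\qquad N\gamma(1/N)=\mathcal O(\log^4N).$$

Jordan's totient $j_\alpha(q)=q^\alpha\prod_{p\mid q}(1-p^{-\alpha})$, where $p$ runs over primes, satisfies $\sum_{q\mid N}j_\alpha(q)=N^\alpha$. The numbers $c_q=[j_\alpha(q)/(2j_1(q))]^{1/2}$ decay polynomially. For each reduced fraction $a/q$ on the circle let $T(a/q)=\pm c_q$, with independent fair signs. Let $f$ be the sum of the tents with centre $a/q$, height $T(a/q)$, and half-width $8^{-q}$. If two tents with denominators $q\le q'$ overlap, then $1/(qq')\le2\cdot8^{-q}$ and so $q'\ge2q$. The series therefore converges uniformly.

A tent with $q>\log N$ can meet the grid $\{n/N\}$ only at its centre. On this grid, $f-T$ thus has total variation $\mathcal O(\log^2N)$. Moreover,
$$V_N^2(T)=N^\alpha-2\sum_{n=1}^NT(t_n)T(t_{n-1}).$$
With the last term omitted, the products in this sum have independent fair signs and their squares sum to $\mathcal O(N^\alpha)$. By Hoeffding's inequality and the Borel–Cantelli lemma, the sum is almost surely $\mathcal O(N^{\alpha/2}\log N)$. Hence $V_N^2(f)\sim N^\alpha$.

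On the other hand, the tents with $q\le\log N$ have total variation $\mathcal O(\log^2N)$, and the sum of the others has $L^2$ norm $\mathcal O(N^{-1/2})$. This gives the bound on $\gamma(1/N)$.

## 5. CONCLUSIONS AND DISCUSSION

For a continuous function, a finite non-zero quadratic variation along all equispaced grids makes the fitted Ornstein–Uhlenbeck model report its integrated squared error with asymptotically the right constant, for all sample sizes outside a set of density zero. The proofs use the model only through (1). They therefore apply to the Brownian motion prior with its maximum likelihood scale, and to the stationary Matérn $1/2$ prior whenever the estimate of $\lambda$ stays bounded and that of $2\lambda\sigma^2$ tends to $V^2(f)$.

The reason for calibration is divisibility, whose importance for Riemann sums is classical [12]. A function that took unrepresentative values on many grids would accumulate a large sum of squared increments on a common refinement of those grids. Section 4.3 shows that this constraint can disappear when the sums are allowed to grow like any small power of $N$.

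The results concern interpolation and do not carry over to integration. If $f$ is the function of Section 4.1, then $f(t)-f(1-t)$ is continuous with quadratic variation $\pi/2$. By antisymmetry its posterior mean has exactly the correct integral, although the posterior variance of the integral is positive.

We have not determined the best constants in Proposition 3.7. It also remains open whether convergence of the magnitude estimate along all grids forces calibration for smoother Matérn priors.
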